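\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Sharp Rates for the $\Gamma$-regularization of a Perturbed Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lachand-Robert and Peletier proved that a Lipschitz perturbation $u+th$ of a strictly convex function lies within $o(t)$ of its $\Gamma$-regularization, and Liu constructed examples in which this is optimal at one point. We find the optimal rate for every strictly convex $u$, in every dimension, and show that a single $h$ attains it for all small $t$, up to an absolute factor in $t$. We then prove that the sets on which the convergence can be arbitrarily slow are exactly the meagre ones; in particular they can have full Lebesgue measure. With respect to the Monge--Amp\`ere measure of $u$, however, the distance is always $o(t^2)$, both almost everywhere and in the mean.
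\end{abstract}

\maketitle

\section{Introduction}

Lachand-Robert and Peletier \cite{LRP} investigated the problem
\begin{equation}\label{eq:var}
\min\Big\{\int_\Omega f(\nabla u)\,dx\ :\ u:\Omega\to[0,M]\ \text{convex}\Big\}
\end{equation}
on a planar domain $\Omega$, for a smooth integrand $f$ which is not convex. Under some technical hypotheses on $f$, they obtained the following restriction on the solutions.

\begin{theorem}[\cite{LRP}]\label{thm:lrp}
A solution $u$ of \eqref{eq:var} cannot be strictly convex on an open convex set $\Omega_1\subset\Omega$ such that $d^2f$ has a negative eigenvalue throughout the convex hull of $\nabla u(\Omega_1)$.
\end{theorem}

The model case $f(p)=1/(1+|p|^2)$ is Newton's problem of minimal resistance. There Theorem \ref{thm:lrp} recovers the discovery of Brock, Ferone and Kawohl \cite{BFK} that the optimal body over a disk is not a body of revolution.

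A variation $u+th$ of a convex function is usually not convex, so it has to be corrected before it can compete in \eqref{eq:var}. From now on $\Omega\subset\R^n$, $n\ge1$, is bounded, open and convex. The functions $u$ and $h$ are continuous on $\Ob$, strict convexity refers to $\Ob$, and $t>0$.

\begin{definition}
The \textbf{$\Gamma$-regularization} $w^{**}$ of $w\in C^0(\Ob)$ is the upper envelope of the affine minorants of $w$. Given $u$ and $h$, we write
$$u_t=u+th,\qquad D_t=u_t-(u_t)^{**}\ge0 .$$
A \textbf{rate} is a function $\phi:(0,\delta]\to(0,\infty)$ with $\phi(t)\to0$ as $t\to0$.
\end{definition}

The proof of Theorem \ref{thm:lrp} relies on the estimate $|D_t|_{C^0(\Omega)}=o(t)$, valid for strictly convex $u$ and compactly supported Lipschitz $h$ \cite[Lemma 2]{LRP}. As recounted in \cite{Liu}, the true order was expected to be $O(t^2)$ or $o(t^2)$. Liu disproved this.

\begin{theorem}[\cite{Liu}]\label{thm:liu}
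Let $\Omega$ be the unit disk. For each monotone rate $\phi$ one can find a smooth strictly convex $u$ and a compactly supported Lipschitz $h$, locally convex on an open set of full measure, with $\liminf_{t\to0}D_t(0)/(t\phi(t))>0$.
\end{theorem}

In the opposite direction, Salim \cite[Proposition 1]{Sa} showed that $D_t(x)=0$ for small $t$ if $h\in C^2_c$ and $u$ has a positive definite Hessian at $x$. The related first variation of the Legendre transform is due to Gangbo \cite{Ga}.

Theorem \ref{thm:liu} concerns a specially constructed $u$, one perturbation and one point. We remove each of these restrictions. Theorem \ref{thm:rate} gives the optimal rate for every strictly convex $u$, and Corollary \ref{cor:rate} characterizes the pairs $(u,\phi)$ for which some Lipschitz $h$ satisfies Liu's lower bound. Theorem \ref{thm:ae}, which contains Theorem \ref{thm:liu}, gives one $u$ that works for a large class of perturbations at once, at almost every point where they bend downwards. Theorem \ref{thm:meagre} characterizes the sets on which slow convergence can occur. Finally, Theorem \ref{thm:ma} shows that the expected order $o(t^2)$ is correct for every $u$ and every Lipschitz $h$ once $D_t$ is measured against the Monge--Amp\`ere measure of $u$. It also shows that the regularity in our examples is optimal.

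The idea of slowing the convergence by making $u$ very flat is Liu's. The conjugate of the modulus of convexity is a classical tool, see \cite{Zal}, and strictly convex surfaces with almost everywhere vanishing curvature are well known, see \cite{Zam}. Other borrowed arguments are credited where they appear.

\section{Main Results}

For $x\pm z\in\Ob$ put $\Delta_zw(x)=\frac12\big(w(x+z)+w(x-z)\big)-w(x)$. For $s\ge0$, the $s$-subdifferential of $u$ is
$$\partial_su(x)=\{p\in\R^n:\ u(y)\ge u(x)+p\cdot(y-x)-s\ \text{ for all }y\in\Ob\},$$
and $\partial u=\partial_0u$. For a nonempty compact set $K\subset\Omega$ define
\begin{align*}
E_K(t)&=\inf\{s\ge0:\ \partial_su(x)\text{ contains a closed ball of radius $t$ for every }x\in K\},\\
\Lambda_K(t)&=\max\{t|z|-\Delta_zu(x):\ x\in K,\ x\pm z\in\Ob\}.
\end{align*}
Thus $\Lambda_K$ is the Legendre transform of the modulus of convexity of $u$ on $K$.

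\begin{theorem}\label{thm:rate}
Let $u$ be strictly convex and let $K\subset\Omega$ be nonempty and compact.
\begin{enumerate}
\item[(a)] Every $1$-Lipschitz $h$ satisfies $\max_KD_t\le E_K(t)$ for all $t>0$. For each small $t$, equality holds for some $1$-Lipschitz $h$ compactly supported in $\Omega$.
\item[(b)] There is a single $1$-Lipschitz $h$, compactly supported in $\Omega$, such that
$$E_K(t/36)\le\max_KD_t\le E_K(t)\qquad\text{for all small }t.$$
\item[(c)] $\Lambda_K(t)\le E_K(t)\le\Lambda_K((n+1)t)$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{splitting} of $x\in\Ob$ is a finite family $\sigma=(\lambda_i,y_i)$ with $\lambda_i>0$, $y_i\in\Ob$, $\sum\lambda_i=1$ and $\sum\lambda_iy_i=x$. Put
$$m(\sigma)=\sum\lambda_i|y_i-x|,\qquad J(\sigma)=\sum\lambda_iu(y_i)-u(x)\ge0 .$$
By Carath\'eodory's theorem and compactness, $w^{**}(x)$ is the minimum of $\sum\lambda_iw(y_i)$ over all splittings of $x$, and $n+1$ points suffice \cite[\S17]{Ro}. Hence, for any continuous $h$,
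\begin{equation}\label{eq:split}
D_t(x)=\max_\sigma\Big\{t\sum\lambda_i\big(h(x)-h(y_i)\big)-J(\sigma)\Big\}.
\end{equation}
In particular $D_t(x)/t$ is nondecreasing in $t$, and
\begin{equation}\label{eq:two}
D_t(x)\ge-t\Delta_zh(x)-\Delta_zu(x).
\end{equation}

\begin{claim}\label{cl:local}
Given $r,N>0$, there is $\tau=\tau(u,r,N)>0$ with the following property. If $h$ is continuous, $|h|\le N$ and $t<\tau$, then every maximizing splitting in \eqref{eq:split} satisfies $|y_i-x|<r$ and $D_t(y_i)=0$ for all $i$.
\end{claim}

Indeed, let $y\pm z$ be two points of such a splitting. Then $\Delta_zu_t(y)\le0$, for otherwise moving equal masses from these points to $y$ would lower $\sum\lambda_iu_t(y_i)$. So $\Delta_zu(y)\le2tN$. By strict convexity and compactness, $\Delta_zu(y)$ has a positive lower bound on $\{y\pm z\in\Ob,\ |z|\ge r/2\}$. For small $t$ the splitting therefore has diameter less than $r$, which gives $|y_i-x|<r$. Moreover $\sum\lambda_iD_t(y_i)=(u_t)^{**}(x)-\sum\lambda_i(u_t)^{**}(y_i)\le0$. This proves the claim.

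\smallskip
(a) The inclusion $\overline B(q,t)\subset\partial_su(x)$ means that
$$u(y)-t|y-x|\ge u(x)-s+q\cdot(y-x)\qquad\text{for all }y\in\Ob .$$
The infimum of those $s$ for which this holds with some $q$ is thus the value of $D_t(x)$ for the cone $h=-|\cdot-x|$. By \eqref{eq:split},
\begin{equation}\label{eq:E}
E_K(t)=\max\{t\,m(\sigma)-J(\sigma):\ x\in K,\ \sigma\text{ a splitting of }x\}.
\end{equation}
By compactness the maximum is attained, by a splitting with at most $n+1$ points. The upper bound follows on comparing \eqref{eq:split} with \eqref{eq:E}.

Fix $0<r<\dist(K,\partial\Omega)$. By Claim \ref{cl:local} with $N=\diam\Omega$, for small $t$ a maximizer $(x,\sigma)$ in \eqref{eq:E} has all its points in $B(x,r)$. Then $h=(r-|\cdot-x|)_+$ gives equality. We also see that $E_K(t)\le tr$ for small $t$, so $E_K(t)/t\to0$.

\smallskip
(b) By \eqref{eq:E}, $E_K(t)/t$ is continuous and nondecreasing. If it vanishes for some $t$, take $h=0$. Otherwise it takes all small positive values. Fix a small $R_0$ with $3R_0<\dist(K,\partial\Omega)$, put $R_k=9^{-k}R_0$, and choose $t_k\searrow0$ with $E_K(t_k)=t_kR_k$ for $k\ge0$.

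We first find $x_k\in K$ and a splitting $\sigma_k$ of $x_k$, with all its points in $\overline B(x_k,R_k)$, such that
\begin{equation}\label{eq:trunc}
2t_k\,m(\sigma_k)-J(\sigma_k)\ge t_kR_k .
\end{equation}
Let $x_k$ and $\sigma=(\lambda_i,y_i)$ attain \eqref{eq:E} for $t=t_k$. Put
$$a_i=\max\{1,|y_i-x_k|/R_k\},\qquad Z=\sum\lambda_ia_i\le1+m(\sigma)/R_k .$$
Let $\sigma_k$ consist of the points $x_k+(y_i-x_k)/a_i$ with weights $\lambda_ia_i/Z$. This is a splitting of $x_k$ in $\overline B(x_k,R_k)$. It has $m(\sigma_k)=m(\sigma)/Z$ and, by convexity of $u$, $J(\sigma_k)\le J(\sigma)/Z$. Since $t_km(\sigma)-J(\sigma)=t_kR_k$, the left side of \eqref{eq:trunc} is at least $t_k(m(\sigma)+R_k)/Z\ge t_kR_k$, as required.

We now need a perturbation that resembles a cone on each of the balls $\overline B(x_k,R_k)$, which may overlap in any way. Define functions on $\R^n$ by $h_{-1}=0$ and
$$h_k(y)=\max\big\{h_{k-1}(y),\ h_{k-1}(x_k)+2R_k-|y-x_k|\big\}.$$
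Each $h_k$ is $1$-Lipschitz. From $|h_{k-1}(y)-h_{k-1}(x_k)|\le|y-x_k|$ we get
$$0\le h_k-h_{k-1}\le2R_k,\qquad h_k(y)=h_k(x_k)-|y-x_k|\ \text{ on }\overline B(x_k,R_k).$$
So $h_k$ converges uniformly to a $1$-Lipschitz function $h$, and $0\le h-h_k\le\sum_{j>k}2R_j=R_k/4$. All the cones used have height at most $9R_0/4$ and are centred in $K$. Thus $h$ vanishes where $\dist(\cdot,K)\ge9R_0/4$, and has compact support in $\Omega$.

On $\overline B(x_k,R_k)$ we have $h(x_k)-h(y)\ge|y-x_k|-R_k/4$. By \eqref{eq:split} and \eqref{eq:trunc},
$$D_{2t_k}(x_k)\ge2t_k\big(m(\sigma_k)-R_k/4\big)-J(\sigma_k)\ge t_kR_k/2 .$$
For $t_k\le t\le t_{k-1}$, the monotonicity of $D_t/t$ and of $E_K(t)/t$ now gives
$$D_{36t}(x_k)\ge36t\cdot\frac{R_k}4=tR_{k-1}\ge E_K(t).$$

\smallskip
(c) The first inequality follows by using the splitting $x\pm z$ in \eqref{eq:E}. For the second, take a maximizer in \eqref{eq:E} with at most $n+1$ points, numbered so that $\lambda_i|y_i-x|$ is largest for $i=0$. Put $z=\lambda_0(y_0-x)$. Then $m(\sigma)\le(n+1)|z|$, and
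$$x+z=\lambda_0y_0+(1-\lambda_0)x,\qquad x-z=\lambda_0x+\sum_{i\ne0}\lambda_iy_i .$$
Both points lie in $\Ob$, and convexity gives $0\le2\Delta_zu(x)\le J(\sigma)$. Hence
$$E_K(t)\le(n+1)t|z|-\Delta_zu(x)\le\Lambda_K((n+1)t).\qedhere$$
\end{proof}

\begin{corollary}\label{cor:rate}
Let $u$ be strictly convex, and let $h$ range over the Lipschitz functions compactly supported in $\Omega$.
\begin{enumerate}
\item[(a)] Let $\phi$ be a rate. Some $h$ satisfies $\liminf_{t\to0}|D_t|_{C^0(\Omega)}/(t\phi(t))>0$ if and only if there are a compact $K\subset\Omega$ and $C>0$ with $\Lambda_K(Ct)\ge t\phi(t)$ for all small $t$. The same holds with $D_t(x_0)$ in place of the norm and $K=\{x_0\}$, for any $x_0\in\Omega$.
\item[(b)] Let $p\ge2$. Then $|D_t|_{C^0(\Omega)}=O(t^{p/(p-1)})$ for every $h$ if and only if for every compact $K\subset\Omega$ there is $c>0$ with $\Delta_zu(x)\ge c|z|^p$ whenever $x\in K$ and $x\pm z\in\Ob$. In particular, the bound $O(t^2)$ characterizes local strong convexity.
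\item[(c)] There is no $u$ for which $|D_t|_{C^0(\Omega)}=o(t^2)$ for every $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Claim \ref{cl:local} and \eqref{eq:split}, for small $t$ the function $D_t$ vanishes outside a fixed compact neighbourhood of the support of $h$. Multiplying $h$ by a constant rescales $t$. So Theorem \ref{thm:rate} gives two statements, both for small $t$:
\begin{itemize}
\item for every $h$ there are $K$ and $C$ with $|D_t|_{C^0(\Omega)}\le\Lambda_K(Ct)$;
\item for every $K$ and $C$ there is $h$ with $|D_t|_{C^0(\Omega)}\ge\Lambda_K(Ct)$.
\end{itemize}
The same statements hold for $D_t(x_0)$ with $K=\{x_0\}$. Since $A\Lambda_K(t)\le\Lambda_K(At)$ for $A\ge1$, we obtain (a).

If $\Delta_zu\ge c|z|^p$ on $K$, then $\Lambda_K(t)=O(t^{p/(p-1)})$ by Young's inequality. Conversely, suppose $\Lambda_K(t)\le Ct^{p/(p-1)}$ for small $t$. After enlarging $C$ we may use $t=(|z|/2C)^{p-1}$, which gives $\Delta_zu\ge t|z|/2=c|z|^p$ on $K$. This proves (b).

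By Alexandrov's theorem there is $x\in\Omega$ with $\Delta_zu(x)\le C|z|^2$ for small $z$. Then $\Lambda_{\{x\}}(t)\ge t^2/(4C)$ for small $t$, which proves (c).
\end{proof}

We turn to the set of points where the convergence is slow, in the strong sense that
\begin{equation}\label{eq:slow}
\lim_{t\to0}\frac{u_t(x)-(u_t)^{**}(x)}{t\phi(t)}=+\infty .
\end{equation}
Say that $h$ \emph{bends} at $x$ if there are a unit vector $e$ and $\beta>0$ with $\Delta_{re}h(x)\le-r^\beta$ for all small $r>0$. This happens whenever $h$ is twice differentiable at $x$ and $d^2h(x)$ has a negative eigenvalue. The pyramid $(\frac12-\max\{|x_1|,|x_2|\})_+$ used in \cite{Liu} bends at $0$, so part (a) below contains Theorem \ref{thm:liu}.

\begin{theorem}\label{thm:ae}
Let $\phi$ be a rate. There are a strictly convex $u$ and a Borel set $S\subset\Omega$ such that \eqref{eq:slow} holds for every $x\in S$ and every $h$ that bends at $x$. They can be chosen with either of the following properties.
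\begin{enumerate}
\item[(a)] $u\in C^\infty(\Ob)$, $x_0\in S$ and $|\Omega\setminus S|<\eta$, where $x_0\in\Omega$ and $\eta>0$ are prescribed.
\item[(b)] $u\in C^{1,\alpha}(\Ob)$ for all $\alpha<1$, and $|\Omega\setminus S|=0$. In this case \emph{every} nonzero $h\in C^{1,1}_c(\Omega)$ satisfies
$$\lim_{t\to0}\frac1{t\phi(t)}\int_\Omega\big(u_t-(u_t)^{**}\big)\,dx=+\infty .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I_1,I_2,\dots$ be the nondegenerate compact intervals with rational endpoints. Suppose that for $1\le i\le n$ and $j\ge1$ we are given a compact set $C_{ij}\subset I_j$ and an atomless probability measure $\nu_{ij}$ on $C_{ij}$. Suppose we are also given numbers $0<r_k\le2^{-k}$. Put
$$A_{ik}=\bigcup_{j\le k}C_{ij},\qquad g_j(x)=\sum_{i=1}^n\int\big(|x_i-s|-|s|\big)\,d\nu_{ij}(s).$$

\begin{claim}\label{cl:flat}
There are $\bar\epsilon_j>0$ such that, whenever $0<\epsilon_j\le\bar\epsilon_j$, the function $u=\sum_j\epsilon_jg_j$ is $C^1$ and strictly convex on $\R^n$ and has the following property. Let $h$ be continuous, $x\in\Omega$ and $\beta>0$. Suppose that for each large $k$ there is $z\in\R^n$ with
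$$|z|=r_k,\qquad\Delta_zh(x)\le-r_k^\beta,\qquad\dist(x_i,A_{ik})\ge r_k\ \text{ whenever }z_i\ne0 .$$
Then \eqref{eq:slow} holds.
\end{claim}

To prove this, choose a strictly decreasing sequence $t_k\to0$ with $\phi\le r_k^k$ on $(0,t_k]$, and set
$$\bar\epsilon_j=n^{-1}2^{-j}\min_{1\le k\le j}t_{k+1}r_k^k .$$
We have $g_j(0)=0$ and $\partial_ig_j(x)=2\nu_{ij}((-\infty,x_i])-1$, which is continuous, nondecreasing in $x_i$ and bounded by $1$ in absolute value. So $u\in C^1(\R^n)$. Every open interval contains some $I_j$, so $\partial_iu$ is a strictly increasing function of $x_i$ alone. Thus $u$ is strictly convex.

Let $k$ be large and $z$ be as in the claim. For $j\le k$ the function $g_j$ is affine on the segment $[x-z,x+z]$. For $j>k$ we have $\Delta_zg_j(x)\le n$. Hence $\Delta_zu(x)\le t_{k+1}r_k^k$. For $t_{k+1}<t\le t_k$, \eqref{eq:two} gives
$$\frac{D_t(x)}{t\phi(t)}\ge\frac{tr_k^\beta-tr_k^k}{tr_k^k}=r_k^{\beta-k}-1 .$$
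The right side tends to infinity, and the claim is proved.

\smallskip
(a) Choose a compact nowhere dense set $F\subset\R$ with $x_0\in F^n$ and $|\Omega\setminus F^n|<\eta$. A Cantor set of nearly full measure in a long interval, together with the coordinates of $x_0$, will do. Let $C_{ij}$ be a nondegenerate compact interval in $I_j\setminus F$, and let $\nu_{ij}$ have a density in $C^\infty(\R)$. Choose $r_k\le\min_i\dist(F,A_{ik})$.

Each $g_j$ is smooth. Take $\epsilon_j\le\bar\epsilon_j$ so small that all derivatives of $\epsilon_jg_j$ of orders $1,\dots,j$ are bounded by $2^{-j}$. Then $u$ is smooth. If $x\in S:=\Omega\cap F^n$ and $h$ bends at $x$ in the direction $e$, the claim applies with $z=r_ke$.

\smallskip
(b) Consider the Cantor set in $[0,1]$ whose $l$-th generation consists of $2^l$ intervals of length $d_l=2^{-l}/(l+1)$. It is Lebesgue null. Let $\nu_0$ give mass $2^{-l}$ to each of these intervals. An interval $I$ with $d_{l+1}<|I|\le d_l$ meets at most two of them, so $\nu_0(I)\le2^{1-l}\le c_\alpha|I|^\alpha$ for each $\alpha\in(0,1)$.

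Let $C_{ij}$ and $\nu_{ij}$ be the images of this set and of $\nu_0$ under the increasing affine map of $[0,1]$ onto $I_j$. The compact null set $A_{ik}$ does not depend on $i$. Choose $r_k$ so that its $r_k$-neighbourhood $N_k$ has measure at most $2^{-k}$. Take $\epsilon_j\le\bar\epsilon_j$ with $\epsilon_j\le2^{-j}\min\{1,|I_j|\}$. Then $\sum_j\epsilon_j\nu_{ij}(I)\le c_\alpha|I|^\alpha$ for every interval $I$, so $u\in C^{1,\alpha}$.

Let $S$ be the set of $x\in\Omega$ each of whose coordinates lies in only finitely many $N_k$. By the Borel--Cantelli lemma $|\Omega\setminus S|=0$. If $x\in S$ and $h$ bends at $x$, the claim again applies with $z=r_ke$.

Finally, let $0\ne h\in C_c^{1,1}(\Omega)$. If $d^2h\ge0$ almost everywhere, the extension of $h$ by zero would be convex on $\R^n$, which is impossible. So $h$ bends on a set of positive measure, and Fatou's lemma gives the last assertion.
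\end{proof}

The last assertion cannot extend to all Lipschitz $h$. If $\ell$ is a supporting affine function of $u$ at an interior point, raised by a small constant, then $h=(\ell-u)_+$ has compact support and $u_t$ is convex for $t\le1$.

The next theorem shows that Baire category is the only obstruction to slow convergence on a given set.

\begin{theorem}\label{thm:meagre}
Let $\phi$ be a rate and let $S$ be a set with $\overline S\subset\Omega$. The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is meagre.
\item[(ii)] There are a strictly convex $u\in C^1(\Ob)$ and $h\in C_c^\infty(\Omega)$ such that \eqref{eq:slow} holds at every $x\in S$.
\item[(iii)] There are a strictly convex $u$ and a continuous $h$ with $\liminf_{t\to0}D_t(x)/(t\phi(t))>0$ at every $x\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Assume (iii), and put
$$U_k=\bigcup_{0<t<\delta/k}\{x\in\Omega:\ D_t(x)<t\phi(t)/k\}.$$
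This set is open because each $D_t$ is continuous in $\Omega$. It is dense in $\Omega$ by Claim \ref{cl:local}. On $\bigcap_kU_k$ the lower limit in (iii) is zero, so $S$ misses this intersection and is meagre.

Now assume (i), so that $S\subset\bigcup_kF_k$ with $F_1\subset F_2\subset\cdots$ compact and nowhere dense. We choose the sets $C_{ij}$ of Claim \ref{cl:flat} by the category argument behind Mycielski's theorem \cite{My}, \cite[\S19.A]{Ke}. Let $\mathcal K(I)$ be the space of nonempty compact subsets of $I$ with the Hausdorff metric. We work in the compact metrizable space $\prod_{i,j}\mathcal K(I_j)$ of all families $(C_{ij})$.

For fixed $k,j_1,\dots,j_n$, the condition
\begin{equation}\label{eq:avoid}
(C_{1j_1}\times\dots\times C_{nj_n})\cap F_k=\emptyset
\end{equation}
is open. It is also dense. Indeed, approximate each $C_{ij_i}$ by a finite set $V_i$ in the interior of $I_{j_i}$, and let $V=\prod_iV_i$. The set of differences $F_k-V$ is nowhere dense, so there are arbitrarily small vectors $w$ outside it. The sets $V_i+w_i$ then satisfy \eqref{eq:avoid}. In addition, the perfect sets form a dense $G_\delta$ in each $\mathcal K(I_j)$ \cite[(8.8)]{Ke}.

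By Baire's theorem there is a family of perfect sets $C_{ij}$ satisfying all the conditions \eqref{eq:avoid}. Each contains a Cantor set and so carries an atomless probability measure $\nu_{ij}$.

The compact sets $F_k$ and $\prod_iA_{ik}$ are disjoint. So we can choose $0<r_k\le2^{-k}$ with
$$\max_i\dist(x_i,A_{ik})\ge r_k\qquad\text{for all }x\in F_k .$$
Let $u$ be given by Claim \ref{cl:flat}, and let $h\in C_c^\infty(\Omega)$ equal $-|x|^2$ near $\overline S$. If $x\in S$ and $k$ is large, then $x\in F_k$, so $\dist(x_i,A_{ik})\ge r_k$ for some $i$. The claim applies with $z=r_ke_i$ and $\beta=2$, where $e_i$ is the $i$-th coordinate vector. This proves (ii).
\end{proof}

We finish with the positive result. The Monge--Amp\`ere measure of $u$ is defined by $\mu_u(B)=|\partial u(B)|$ for Borel sets $B\subset\Omega$. For $u\in C^2$ it equals $\det d^2u\,dx$.

\begin{theorem}\label{thm:ma}
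Let $u$ be strictly convex and $h$ be Lipschitz. Then, as $t\to0$, we have $D_t(x)=o(t^2)$ for $\mu_u$-almost every $x\in\Omega$, and
$$\int_K\big(u_t-(u_t)^{**}\big)\,d\mu_u=o(t^2)$$
for every compact $K\subset\Omega$. If $h$ has compact support, $K$ may be replaced by $\Omega$.
\end{theorem}

\begin{proof}
The last sentence follows from the others by Claim \ref{cl:local}. We may assume that $h$ is $1$-Lipschitz, and we extend it to $\R^n$ with the same constant. Below, $C$ denotes constants depending only on $n$. Besides basic properties of $BV$ functions \cite[Chapter 3]{AFP}, we use three known theorems:
\begin{itemize}
\item A monotone map $\R^n\to\R^n$ is differentiable almost everywhere \cite{Mi}.
\item A function is differentiable at almost every point where its pointwise Lipschitz constant is finite (Stepanov, see \cite[3.1.9]{Fe}).
\item If $X\in BV_{\rm loc}(\R^n;\R^n)$, the density $dDX/d|DX|$ has rank one almost everywhere with respect to the singular part of $|DX|$ (Alberti \cite{Al}).
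\end{itemize}

Let $v(p)=\max_{y\in\Ob}(p\cdot y-u(y))$. By strict convexity the maximizer $X(p)$ is unique. So $v\in C^1(\R^n)$ and $\nabla v=X$, and $p\in\partial u(y)$ exactly when $y=X(p)$. Thus $\mu_u(B)=|X^{-1}(B)|$. Put $H=h\circ X$ and
$$W(p,r)=\min_{|\xi|\le1}\ \osc_{\overline B(p,r)}\,(H-\xi\cdot X).$$

\smallskip
\emph{Step 1. For all $p\in\R^n$ and $t>0$,}
\begin{equation}\label{eq:DW}
D_t(X(p))\le t\,W(p,2t).
\end{equation}
Let $x=X(p)$ and $|\xi|\le1$, and let $y$ minimize $w\mapsto u_t(w)-(p+t\xi)\cdot w$ on $\Ob$. Then $(u_t)^{**}(x)\ge u_t(y)+(p+t\xi)\cdot(x-y)$. Since $u(x)-u(y)\le p\cdot(x-y)$, we get
$$D_t(x)\le t\big(h(x)-h(y)-\xi\cdot(x-y)\big).$$
Because $h(w)\le h(y)+|w-y|$, the point $y$ also minimizes the convex function $u(w)+t|w-y|-(p+t\xi)\cdot w$ on $\Ob$. The subdifferential sum rule \cite[Theorem 23.8]{Ro} gives $p'\in\partial u(y)$ with $|p'-p-t\xi|\le t$. So $y=X(p')$ with $|p'-p|\le2t$, and \eqref{eq:DW} follows.

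\smallskip
\emph{Step 2. $W(p,r)=o(r)$ for Lebesgue almost every $p$.}

This is a pointwise form of the chain rule of Ambrosio and Dal Maso \cite{ADM}. At almost every $p$ the map $X$ is differentiable, and by Stepanov's theorem so is $H$. At such a point $|\nabla H(p)\cdot e|\le|\nabla X(p)e|$ for all $e\in\R^n$. So $\nabla X(p)e\mapsto\nabla H(p)\cdot e$ is a well defined linear functional of norm at most $1$ on the range of $\nabla X(p)$. Represent it by a vector $\xi$ with $|\xi|\le1$. Then $H-\xi\cdot X$ has zero derivative at $p$, as required.

By \eqref{eq:DW}, the Borel set of points of $\Omega$ at which $D_t$ is not $o(t^2)$ has a null preimage under $X$. This is the first assertion of the theorem.

\smallskip
\emph{Step 3. A uniform bound.}

The derivative $DX=D^2v$ is a locally finite measure with values in the symmetric positive semidefinite matrices. Also $H\in BV_{\rm loc}$ with $|DH|\le|DX|$. Let $\nu$ be the sum of $|DX|$ and Lebesgue measure. We claim that
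\begin{equation}\label{eq:osc}
W(p,r)\le\diam X\big(\overline B(p,r)\big)\le Cr^{1-n}\nu(B(p,3r)).
\end{equation}
The first inequality follows by taking $\xi=0$. The second is essentially in \cite[\S2]{CDM}, and we include a proof.

Let $Y$ be $X$ minus its mean over $B(p,3r)$, and let $q\in\overline B(p,r)$ with $Y(q)\ne0$. For $q'$ within $r/2$ of $q+rY(q)/|Y(q)|$, monotonicity gives
$$\tfrac32r\,|Y(q')|\ge Y(q')\cdot(q'-q)\ge Y(q)\cdot(q'-q)\ge\tfrac12r\,|Y(q)|.$$
Thus $|Y(q)|\le Cr^{-n}\int_{B(p,3r)}|Y|$, and the Poincar\'e inequality yields \eqref{eq:osc}.

\smallskip
\emph{Step 4. For $\nu$-almost every $a$,}
\begin{equation}\label{eq:little}
W(a,r)=o\big(r^{1-n}\nu(B(a,12r))\big)\qquad(r\to0).
\end{equation}
Since $\nu$ dominates Lebesgue measure, Step 2 gives this outside a Lebesgue null set. It remains to treat the singular part of $\nu$.

Write $DX=A\nu$ and $DH=g\nu$, with $|g|\le1$. For the singular part of $\nu$, almost every $a$ is a $\nu$-Lebesgue point of $A$ and $g$ at which, by Alberti's theorem, $A(a)=e\otimes e$ for a unit vector $e$. Fix such an $a$. Put
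$$\xi=(g(a)\cdot e)e,\qquad G=H-\xi\cdot X,\qquad\rho_r=r^{1-n}\nu(B(a,12r)),$$
and rescale:
$$X_r(q)=\frac{X(a+rq)-X(a)}{\rho_r},\qquad G_r(q)=\frac{G(a+rq)-G(a)}{\rho_r}.$$
It suffices to show that the oscillation of $G_r$ on $\overline B(0,1)$ tends to zero.

For $e'\perp e$, the measures $D(e'\cdot X)$ and $D_eG$ have $\nu$-densities $Ae'$ and $g\cdot e-\xi\cdot Ae$. Both densities vanish at the Lebesgue point $a$. Hence
\begin{equation}\label{eq:tv}
|D(e'\cdot X_r)|(B(0,12))\to0\quad(e'\perp e),\qquad|D_eG_r|(B(0,12))\to0 .
\end{equation}

We first show that $e'\cdot X_r\to0$ uniformly on $\overline B(0,3)$ for $e'\perp e$. Write $X_r=\nabla v_r$ with $v_r$ convex and $v_r(0)=0$. By \eqref{eq:osc}, $|X_r|\le C$ on $\overline B(0,4)$. Given sequences $r\to0$ and $q_r\in\overline B(0,3)$, we may therefore pass to a subsequence along which $v_r\to v_0$ uniformly on $\overline B(0,4)$, $q_r\to q$ and $X_r(q_r)\to\zeta$. Then $\zeta\in\partial v_0(q)$, and likewise $0\in\partial v_0(0)$. By \eqref{eq:tv}, $\partial_{e'}v_0$ is constant in $B(0,4)$. So all subgradients of $v_0$ in that ball have the same $e'$-component, and $e'\cdot\zeta=0$. This proves the uniform convergence.

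Next, the mass that $|D_eG_r|$ gives to a cylinder parallel to $e$ is the integral of the variations of the continuous function $G_r$ on its segments. By \eqref{eq:tv} there is thus $b_r\perp e$, with $|b_r|\le1$, such that the oscillation of $G_r$ on the segment $L_r=[b_r-2e,b_r+2e]$ tends to zero. Note that $L_r\subset\overline B(0,3)$.

Let $|q|\le1$. Apply the monotonicity of $X_r$ to $q$ and $b_r\pm2e$. Since $\pm e\cdot(b_r\pm2e-q)\ge1$ and the components of $X_r$ orthogonal to $e$ are $o(1)$, we get
$$e\cdot X_r(b_r-2e)-o(1)\le e\cdot X_r(q)\le e\cdot X_r(b_r+2e)+o(1),$$
uniformly in $q$. As $X_r$ is continuous, the intermediate value theorem gives $q'\in L_r$ with $|X_r(q)-X_r(q')|=o(1)$. Then
$$|G_r(q)-G_r(q')|\le2|X_r(q)-X_r(q')|=o(1),$$
again uniformly in $q$. Together with the choice of $L_r$, this proves \eqref{eq:little}.

\smallskip
\emph{Step 5. Integration.}

The set $Q=X^{-1}(K)=\partial u(K)$ is compact. Let $Q'$ be its $1$-neighbourhood and let $\epsilon>0$. By Step 4 there are a Borel set $T\subset Q'$ with $\nu(Q'\setminus T)<\epsilon$ and $r_0>0$ such that
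$$W(a,r)\le\epsilon\,r^{1-n}\nu(B(a,12r))\qquad(a\in T,\ r<r_0).$$
Let $p\in Q$ and $r<\min\{r_0/4,1/51\}$. If $B(p,3r)$ contains a point $a\in T$, then
$$W(p,r)\le W(a,4r)\le\epsilon\,r^{1-n}\nu(B(p,51r)).$$
Otherwise \eqref{eq:osc} gives $W(p,r)\le Cr^{1-n}\nu(B(p,3r)\setminus T)$. By Fubini's theorem,
$$\int_QW(p,r)\,dp\le C\epsilon\,r\,\big(\nu(Q')+1\big).$$
So $\int_QW(p,r)\,dp=o(r)$, and \eqref{eq:DW} gives $\int_KD_t\,d\mu_u=\int_QD_t(X(p))\,dp=o(t^2)$.
\end{proof}

Theorem \ref{thm:ma} shows that the regularity of $u$ in our examples is optimal as soon as $\phi(t)\ge t$. Let $B$ be an open ball with $\overline B\subset\Omega$. Then $\mu_u(B)>0$, since $X^{-1}(B)$ is open and nonempty.

If $u\in C^{1,1}$, then $\mu_u$ is absolutely continuous. So a smooth $h$ equal to $-|x|^2$ on $B$ has $D_t=o(t^2)$ on a subset of $B$ of positive Lebesgue measure. Hence neither $\eta=0$ (meaning $|\Omega\setminus S|=0$) nor $\alpha=1$ is possible in Theorem \ref{thm:ae}.

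Similarly, let $N\subset B$ be a dense $G_\delta$ of Hausdorff dimension zero. If $\nabla u$ is H\"older continuous, then $\mu_u(N)=0$. So for every Lipschitz $h$, \eqref{eq:slow} fails somewhere on the meagre set $B\setminus N$. Hence $C^1$ cannot be replaced by any $C^{1,\alpha}$ in Theorem \ref{thm:meagre}.

\end{document}
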